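# The critical Łojasiewicz exponent of fraudulent stochastic algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the Morse assumption can be weakened in the convergence theorem for the fraudulent algorithm, the diffusion with generator $U\Delta-\beta\langle\nabla U,\nabla\cdot\rangle$ on a compact connected manifold of dimension $m$. The function $U$ is $\mathcal C^2$, has minimum $0$, and satisfies Łojasiewicz's gradient inequality with exponent $\theta\in[1/2,1)$ near its zeros. For $m\ge3$ and $\beta\ge m-1$, the algorithm converges a.s. to a global minimizer for all such functions if and only if $\theta<\frac12+\frac1{m+1}$. For $m\geq2$, some $\beta>m/2-1$ works for all of them if and only if $\theta<\frac12+\frac1m$. In our counterexamples every gradient trajectory has finite length and $U$ tends to $0$ along the diffusion, yet a.s. the diffusion has no limit.

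**Keywords:** Global optimization, fraudulent algorithms, almost sure convergence, Łojasiewicz inequality, capacities.

**MSC2020:** primary: 60J60, secondary: 58J65, 90C26, 60J45, 60F15.

## 1 Introduction

A minimization algorithm is called fraudulent when it uses the minimal value of its objective function. Miclo [11] introduced such an algorithm for Morse functions and observed that the Morse assumption can be relaxed. The purpose of this paper is to find out by how much.

Let $M$ be a compact connected Riemannian manifold of dimension $m\ge2$. Let $U$ be a non-constant $\mathcal C^2$ function on $M$ with $\min_MU=0$, and set $\mathcal U:=\{U=0\}$. The algorithm is the diffusion $X$ with generator
$$L_\beta:=U\Delta\cdot-\beta\langle\nabla U,\nabla\cdot\rangle .$$
For Morse functions, [11] shows that $X$ converges a.s. to a point of $\mathcal U$ when $\beta$ is large, and outlines an extension to non-degenerate submanifolds of minima. Benaïm and Miclo [3] then proved that the critical value of $\beta$ for Morse functions is $m/2-1$. Accordingly, we assume throughout that
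$$a:=2\beta+2-m>0. \tag{1}$$

The usual substitute for non-degeneracy is Łojasiewicz's inequality with exponent $\theta\in[1/2,1)$: for some $c,u_0>0$,
$$|\nabla U|\ \ge\ c\,U^\theta\qquad\text{on }\{U\le u_0\}. \tag{2}$$
Under (2), descending gradient trajectories started near $\mathcal U$ have finite length [10], whatever $\theta$ and $m$. This rules out the classical spiralling examples [12]. For $\mathcal C^2$ functions, the case $\theta=1/2$ amounts to non-degenerate submanifolds of minima, see Rebjock and Boumal [13]. It is also the exponent used by Wojtowytsch [14] and by An and Lu [2] for stochastic gradient descent with noise of size $\sqrt U$. Dereich and Kassing [6] prove convergence of noisy gradient flows for general exponents, provided the noise coefficient is $O(t^{-\sigma})$ with $\sigma>1$. No such decay is known in advance for $X$.

It turns out that the admissible exponents depend on the dimension. Put $\kappa_\beta:=1/(\beta+1)$ if $m\ge3$, $\kappa_\beta:=1/(2\beta+1)$ if $m=2$, and
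$$\theta_-(\beta):=\frac12+\frac1{m+\min(1,a)}\ \ \le\ \ \theta_+(\beta):=\frac12+\frac1{m+\min(1,a\kappa_\beta)} .$$

**Theorem 1** *Assume (1), and (2) with $\theta<\theta_-(\beta)$. From any starting point, $\lim_{t\to\infty}X(t)$ exists a.s. and belongs to $\mathcal U$.*

Our main result is that a restriction of this kind is necessary. Let $\mathbb T:=\mathbb R/\mathbb Z$.

**Theorem 2** *Let $m\ge2$ and $\theta\in(1/2,1)$. There is a $\mathcal C^2$ function $U\geq0$ on the flat torus $\mathbb T^m$ with the following properties.*

*(i) It satisfies (2), its zero set is $\mathcal U=\mathbb T^{m-1}\times\{0\}$, it is smooth outside $\mathcal U$, and its only critical points are its global minima and maxima.*

*(ii) For every $\beta$ satisfying (1) and $\theta\ge\theta_+(\beta)$, and every starting point outside $\mathcal U$, a.s. $U(X(t))\to0$ and $X(t)$ has no limit as $t\to\infty$.*

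Given $m$ and $\theta$, say that $\beta$ is *admissible* if the conclusion of Theorem 1 holds for all $M$ of dimension $m$ and all $U$ as above satisfying (2). When $m\ge3$, we have $a\kappa_\beta\ge1$ exactly for $\beta\ge m-1$. When $m=2$, we have $\theta_-\geq5/6$, and $\theta_+(\beta)\to5/6$ as $\beta\to\infty$. In all dimensions, $\theta_+<\frac12+\frac1m$, and $\theta_-(\beta)\to\frac12+\frac1m$ as $\beta\downarrow m/2-1$. The two theorems therefore give:

**Corollary 3** *Let $\theta\in[1/2,1)$.*

*(i) For $m\ge3$, a given $\beta\ge m-1$ is admissible if and only if $\theta<\frac12+\frac1{m+1}$.*

*(ii) For $m\ge2$, some $\beta>m/2-1$ is admissible if and only if $\theta<\frac12+\frac1m$.*

*(iii) For $m=2$, all $\beta>0$ are admissible if $\theta<5/6$, and no sufficiently large $\beta$ is if $\theta>5/6$.*

Thus $1/2$ is the only exponent that suffices in every dimension. The role of $\beta$ is also the opposite of what the Morse case suggests. Take $m\ge3$ and the function of Theorem 2 with $\theta=\frac12+\frac1{m+1}$. The algorithm converges for $m/2-1<\beta<(m-1)/2$, and it fails to converge for all $\beta\ge m-1$. Strengthening the drift toward the minima destroys convergence.

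Section 2 proves Theorem 1 by means of a weighted Poincaré inequality. Section 3 constructs the function of Theorem 2. Section 4 gives smoother examples and lists the cases left open.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when also $B\lesssim A$. The positive constants $c,C$ may change from line to line.

## 2 Proof of Theorem 1

Here is the idea. When $\theta>1/2$, the first term of $L_\beta U=U\Delta U-\beta|\nabla U|^2$ can dominate the second, so the comparison with Bessel processes of [11] is unavailable. We use reversibility instead. Outside $\mathcal U$ we have $L_\beta f=U^{1+\beta}\operatorname{div}(U^{-\beta}\nabla f)$, and the associated energy is
$$\mathcal E(f;A):=\int_A|\nabla f|^2U^{-\beta},\qquad\mathcal E(f):=\mathcal E(f;M).$$
We show that the bottom of the Dirichlet spectrum of $\mathcal E$ in $L^2(\{0<U<s\},U^{-\beta})$ is at least a negative power of $s$. An estimate in the manner of Agmon [1] then prevents $X$ from travelling far at level $s$.

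In this section the constants depend on $M$, $U$, $\beta$ and $\theta$. A *test function* is a Lipschitz function with compact support in $M\setminus\mathcal U$.

### 2.1 Preliminaries

This subsection does not use (2). As $U\ge0$ is $\mathcal C^2$, Taylor's formula along geodesics gives $|\nabla U|^2\lesssim U$. So $\sqrt U$ is Lipschitz and $X$ is well defined. Started in $\mathcal U$, it does not move. Started elsewhere, it never hits $\mathcal U$, because $\ln U(X)$ has bounded drift and diffusion coefficients. By ellipticity, the law of $X(1)$ is then absolutely continuous. Consequently, *it suffices to prove shift-invariant a.s. statements when $X(0)$ is uniformly distributed on $M\setminus\mathcal U$*. We write $\mathbb P,\mathbb E$ for this initial law.

Let $r:=c\sqrt U$, with $c$ so small that $r$ is $1/20$-Lipschitz and $6r$ is less than the injectivity radius. Put $B_x:=B(x,r(x))$ and $3B_x:=B(x,3r(x))$. On $3B_x$ we have $1/2<U/U(x)<2$. After dilating this ball by $1/r(x)$, the operator $L_\beta$ is uniformly elliptic with bounded coefficients, uniformly in $x\notin\mathcal U$. Two facts follow:

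- the expected exit time from $B_x$, starting at $x$, is $\gtrsim1$;
- non-negative $L_\beta$-harmonic functions on $3B_x$ satisfy Harnack's inequality on $B_x$ with a uniform constant [8].

We will use chains of balls, a standard device (see [9]). Let $f_B$ be the unweighted mean of $f$ on $B$. If $B'\subset B$ are balls of radii $\asymp\rho\lesssim1$, Poincaré's inequality [5] gives $|f_{B'}-f_B|^2\lesssim\rho^{2-m}\int_B|\nabla f|^2$. Since $\beta>0$, we deduce
$$|f_{B'}-f_B|^2\lesssim\rho^a\,\mathcal E(f;B)\qquad\text{whenever }U\lesssim\rho^2\text{ on }B. \tag{3}$$
Apply this to the balls $B(y,2^{-j}R)$, $j\ge0$, where $y\in\mathcal U$ and $R\lesssim1$. As $a>0$, we obtain for every test function
$$|f_{B(y,R)}|^2\lesssim R^a\,\mathcal E(f;B(y,R)). \tag{4}$$
Taking $B(y,R)=M$ and using Poincaré's inequality on $M$, we get
$$\int_Mf^2\lesssim\mathcal E(f). \tag{5}$$

For $s>0$, set $\sigma_0:=0$ and, for $i\ge1$,
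$$\tau_i:=\inf\{t\ge\sigma_{i-1}:U(X(t))=s\},\qquad\sigma_i:=\inf\{t\ge\tau_i:U(X(t))=4s\}.$$
Call the intervals $[\tau_i,\sigma_i)$ with $\tau_i<\infty$ the *$s$-visits*, and let $\nu_s$ be their number.

**Lemma 4** *We have $\mathbb E[\nu_s]\lesssim s^{-1-\beta}$. From any starting point, $U(X(t))\to0$ a.s.*

**Proof**

Take a smooth $\chi:M\to[0,1]$ equal to $1$ on $\{U\ge s/2\}$ and to $0$ on $\{U\le s/4\}$. Exhaust $M\setminus\mathcal U$ by smooth relatively compact open sets $O_n$. Let $v_n$ solve $L_\beta v_n=-\chi$ in $O_n$ with zero boundary values. Extended by $0$, it is a test function, and
$$\|v_n\|_{L^2}^2\lesssim\mathcal E(v_n)=\int\chi v_nU^{-1-\beta}\lesssim s^{-1-\beta}\|v_n\|_{L^2}.$$
Since $v_n(x)$ increases to $\mathbb E_x\int_0^\infty\chi(X(t))\,dt$, the expected time spent in $\{U\ge s/2\}$ under $\mathbb P$ is $\lesssim s^{-1-\beta}$. Each $s$-visit contributes $\gtrsim1$ to this time in conditional expectation, which bounds $\mathbb E[\nu_s]$.

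In particular, a.s. $U(X(t))<s/2$ at arbitrarily large times and $\nu_s<\infty$. Hence $U(X(t))<4s$ eventually, and $s$ is arbitrary. ∎

### 2.2 Under Łojasiewicz's inequality

Assume now (2) with $\theta<\theta_-(\beta)$, and put
$$\varepsilon:=\theta-\tfrac12,\qquad\gamma:=1-\varepsilon\,(m+\min(1,a))\in(0,1].$$

**Lemma 5** *If $s\le u_0$ and $f$ is a test function supported in $\{U<s\}$, then $\int f^2U^{-\beta}\lesssim s^\gamma\mathcal E(f)$.*

**Proof**

Fix $u\le s$, and let $A_u:=\{u/2<U\le u\}$ and $\ell:=u^{1/2-\varepsilon}$. We first show that for $x\in A_u$,
$$|f_{B_x}|^2\lesssim u^{a/2-\varepsilon\min(1,a)}\,\mathcal E(f;B(x,C\ell)). \tag{6}$$
Consider the unit-speed steepest descent curve from $x$. By (2), $U^{1-\theta}$ decreases along it at a rate bounded below. So it ends at some $y\in\mathcal U$, and its length after any of its points $x'$ is $\lesssim U(x')^{1/2-\varepsilon}$.

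*Case $a\le1$.* Take $R\asymp\ell$ with $d(x,y)\le R$. Apply (3) along the balls $B(x,2^jr(x))$, $j\geq0$, of radius at most $R$, followed by $B(y,2R)$. Then apply (4). This gives (6), the prefactor being $\ell^a$.

*Case $a>1$.* Set $x_0:=x$, and let $x_{i+1}$ be the last point of the curve at distance $r(x_i)$ from $x_i$. It exists because $d(x_i,y)\ge20r(x_i)$. For $j>i$ we have $d(x_i,x_j)\ge r(x_i)$. Since intersecting balls $3B_{x_i}$ have comparable radii, these balls have bounded overlap. They all lie in $B(x,C\ell)$.

Step $i$ uses a length at least $r(x_i)$. Hence the number of $i$ with $x_i\in A_{u'}$ is $\lesssim(u')^{-\varepsilon}$ for every $u'\leq u$. As $a/2>\varepsilon$, summing over dyadic $u'$ gives $\sum_iU(x_i)^{a/2}\lesssim u^{a/2-\varepsilon}$. Moreover $f$ vanishes on $B_{x_i}$ for large $i$, and $B_{x_{i+1}}\subset3B_{x_i}$. By (3) and the Cauchy–Schwarz inequality,
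$$|f_{B_x}|^2\lesssim\sum_iU(x_i)^{a/2}\ \sum_i\mathcal E(f;3B_{x_i}),$$
which proves (6).

Now cover $A_u$ by balls $B_{y_j}$ whose centres $y_j\in A_u$ are $c\sqrt u$-separated. By Poincaré's inequality,
$$\int_{B_{y_j}}f^2U^{-\beta}\lesssim u\,\mathcal E(f;B_{y_j})+u^{m/2-\beta}|f_{B_{y_j}}|^2 .$$
Each point of $M$ lies in $\lesssim1$ of the balls $B_{y_j}$, and in $\lesssim u^{-m\varepsilon}$ of the balls $B(y_j,C\ell)$. Using (6) and $m/2-\beta+a/2=1$, we get
$$\int_{A_u}f^2U^{-\beta}\lesssim(u+u^\gamma)\,\mathcal E(f).$$
It remains to sum over $u=2^{-k}s$, $k\geq0$. ∎

**Lemma 6** *Let $s$ be small and $U(x)=s$. Starting from $x$, the probability that $X$ hits*
$$T:=\{y:\ s/2\le U(y)\le s,\ d(x,y)\ge s^{\gamma/4}\}$$
*before leaving $O:=\{0<U<4s\}$ is $\lesssim\exp(-cs^{-\gamma/4})$.*

**Proof**

Since $\sqrt s=o(s^{\gamma/4})$, there is a smooth $\chi:M\to[0,1]$ equal to $1$ on $\bigcup_{y\in T}B_y$ and supported in $\{U>s/4,\ d(x,\cdot)>s^{\gamma/4}/2\}$. Let $v(y)$ be the expected integral of $\chi(X)$ up to the exit time from $O$, starting at $y$. Then $v\gtrsim1$ on $T$. By the strong Markov property, the probability in question is $\lesssim v(x)$.

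As in Lemma 4, $v$ is the increasing limit of test functions $v_n$ solving $L_\beta v_n=-\chi$ on sets exhausting $O$. By Lemma 5, test functions supported in $O$ satisfy $\mathcal E(f)\ge2\lambda^2\int f^2U^{-\beta}$, with $\lambda:=cs^{-\gamma/2}$. Put $\Phi:=e^{-\lambda d(x,\cdot)}$. Integration by parts gives
$$\mathcal E(\Phi v_n)=\int\chi\Phi^2v_nU^{-1-\beta}+\int v_n^2|\nabla\Phi|^2U^{-\beta}.$$
As $|\nabla\Phi|\le\lambda\Phi$, it follows that $\lambda^2\int\Phi^2v_n^2U^{-\beta}\le\int\chi\Phi^2v_nU^{-1-\beta}$. By the Cauchy–Schwarz inequality,
$$\int\Phi^2v_n^2U^{-\beta}\le\lambda^{-4}\int\chi^2\Phi^2U^{-2-\beta}\lesssim s^{-2-\beta}\exp(-\lambda s^{\gamma/4}).$$
On $B_x$ we have $\Phi\gtrsim1$, because $\gamma\le1$. For large $n$, $v_n$ is harmonic on $3B_x$. So by Harnack's inequality the left side is $\gtrsim s^{m/2-\beta}v_n(x)^2$. The powers of $s$ are absorbed by the exponential. ∎

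We can now finish the proof of Theorem 1. Let $s_k:=2^{-k}$. Lemmas 4 and 6, the strong Markov property and the Borel–Cantelli lemma show that $\mathbb P$-a.s. the following holds for all large $k$. During each $s_k$-visit, every position of $X$ in $\{s_{k+1}\le U\le s_k\}$ is within $s_k^{\gamma/4}$ of the position at the start of the visit.

Any time at which $U(X)=s_k$ belongs to an $s_k$-visit. Hence for large $k$ and all $t\le t'$,
$$\left.\begin{array}{c}U(X(t))=s_k,\quad U(X(t'))\ge s_{k+1}\\ U(X)\le s_k\ \text{ on }[t,t']\end{array}\right\}\ \Longrightarrow\ d(X(t),X(t'))\le2s_k^{\gamma/4}. \tag{7}$$

For large $k$, let $t_k$ be the last time at which $U(X)=s_k$, which exists by Lemma 4. Given $t>t_k$, let $j\ge k$ satisfy $s_{j+1}<U(X(t))\le s_j$. For $k\le i\le j$, let $t'_i$ be the last time in $[0,t]$ at which $U(X)=s_i$, so that $t'_k=t_k$. Applying (7) between consecutive terms of $t'_k,\dots,t'_j,t$, we get
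$$d(X(t_k),X(t))\le2\sum_{i\ge k}s_i^{\gamma/4}.$$
So $X$ satisfies Cauchy's criterion. Its limit belongs to $\mathcal U$ by Lemma 4. ∎

## 3 Proof of Theorem 2

We first describe the construction. We perturb $|z|^p$, where $z$ is the last coordinate and $p=1/(1-\theta)$, in thin layers accumulating at $\{z=0\}$. Each layer contains a periodic array of rooms, reminiscent of the classical "rooms and passages" domains.

A room drains through a narrow vertical channel. The gradient flow follows this channel, but the diffusion takes a long time to pass through it. Neighbouring rooms are separated by walls, which must be high for the channels to be the only efficient way down. When $m\geq3$, we pleat the walls across the first direction, so that their large area makes them easy to cross in spite of their height. The diffusion then moves from room to room, and in infinitely many layers it goes around the torus before draining.

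### 3.1 The model layer

Fix a smooth non-decreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a smooth $2$-periodic $S$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,3/2]$. Write $\|t\|$ for the distance from $t$ to $\mathbb Z$. For $K\ge4$, let
$$F_K(t):=\int_0^tu\,\psi(u-1)\,\psi(2-u/K)\,du .$$
This function vanishes for $t\le1$ and is constant for $t\ge2K$. Uniformly in $K$ and $t\ge0$,
$$F_K\le2K^2,\quad0\le F_K'\le2K,\quad|F_K''|\lesssim1,\quad1+F_K(t)\gtrsim(1+\min(t,K))^2. \tag{8}$$

Let $4\le K\le N/16$, and use coordinates $(x,z)\in\mathbb T^{m-1}\times\mathbb R_+$. Put $\delta:=1/(2\lceil N/K\rceil)$, so that $\delta\asymp K/N$ and $\delta\le1/32$. Put also $\alpha(z):=\psi(z-4)\psi(7-z)$, and
$$\begin{array}{llll}\rho_*:=1/4,&w_*:=1/(16K),&\xi:=x_1+\alpha(z)S(x_2/\delta)&\text{if }m\ge3,\\ \rho_*:=1/2-3K/N,&w_*:=1/N,&\xi:=x_1&\text{if }m=2.\end{array}$$
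With $\rho(z):=\rho_*\psi(z-3)$ and $w(z):=1/N+(w_*-1/N)\psi(z-3)$, define
$$A:=F_K\Big(\frac{\|\xi\|-\rho(z)}{w(z)}\Big)+\sum_{i=2}^{m-1}F_{N/16}\big(N(\|x_i\|-\rho(z))\big),$$
$$G:=\psi(z-1)\,(1-\psi(z-8))\,A+\psi(z-8)\,mN^2 .$$
The channels occupy $2\le z\le3$ and widen over $3\le z\le4$. The pleats occupy $4\le z\le7$, and the rooms lie in $7\le z\le8$.

**Lemma 7** *The function $G\geq0$ is smooth, vanishes for $z\le1$ and equals $mN^2$ for $z\ge9$. With constants independent of $N$ and $K$,*
$$G+|\nabla G|+|\nabla^2G|\lesssim N^2,\qquad\partial_zG\ge-C|\nabla_xG|. \tag{9}$$

**Proof**

Each term of $A$ is locally constant near the points where the distance $\|\cdot\|$ appearing in it equals $0$ or $1/2$. So $G$ is smooth.

Let $t:=(\|\xi\|-\rho)/w$. We only need its derivatives where $1\le t\le2K$. We claim that there
$$|\nabla t|\lesssim N,\qquad|\nabla^2t|\lesssim N^2/K,\qquad|\partial_zt|\lesssim|\partial_{x_1}t|=1/w. \tag{10}$$
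If $z\le4$ or $m=2$, then $\xi=x_1$ and
$$\partial_zt=-\frac{\rho'+tw'}w,\qquad|\partial_{x_1}\partial_zt|=\frac{|w'|}{w^2},\qquad\partial_z^2t=-\frac{\rho''+tw''+2w'\partial_zt}w .$$
Then (10) follows from $1/w\le N$ and $|w'|+|w''|\lesssim1/K$. Otherwise $t=16K(\|\xi\|-1/4)$, and (10) follows from $|\partial_z\xi|\lesssim1$, $|\nabla\xi|\lesssim1/\delta$ and $|\nabla^2\xi|\lesssim1/\delta^2$.

By (8) and (10), the first term of $A$ and its first two derivatives are $O(N^2)$. The same is immediate for the other terms, which proves the first bound in (9).

For $2\le z\le4$ we have $G=A$. Its $i$-th term $A_i$ depends only on $(x_i,z)$, and $|\partial_zA_i|\lesssim|\partial_{x_i}A_i|=|\partial_{x_i}G|$. For $4\le z\le8$ we still have $G=A$, and only $A_1$ depends on $x_1$ or $z$, so $|\partial_zG|\lesssim|\partial_{x_1}G|$. For $z\le2$ or $z\ge8$ we have $\partial_zA=0$ and $0\le A\le mN^2$, so $\partial_zG\ge0$. ∎

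### 3.2 The diffusion in the model layer

In this subsection we fix $p>2$, $\beta$ satisfying (1), and $\kappa,D$ such that
$$0\le\kappa\le\kappa_\beta,\qquad2<D\le m+\min(1,a\kappa). \tag{11}$$
We take $N$ large and $K:=4N^\kappa$, which is allowed as $\kappa_\beta<1$. For $b\in[0,1]$, put
$$g:=z^p+bz+zG .$$
Constants do not depend on $N$ or $b$.

Lift $x_1$ to $\mathbb R$. Let $Y$ be the diffusion with generator $\Delta-\beta\langle\nabla\ln g,\nabla\cdot\rangle$ on $\Sigma:=\mathbb R\times\mathbb T^{m-2}\times(2,11)$, stopped at the boundary. Its energy is $\mathcal D(f):=\int_\Sigma|\nabla f|^2g^{-\beta}$, and $g\asymp1+G$ on $\Sigma$. For $j\in\mathbb Z$, the $j$-th room is
$$Q_j:=\{|x_1-j|\le1/8,\ \ \|x_i\|\le1/8\text{ for }2\le i\le m-1,\ \ |z-15/2|\le1/4\}.$$
Note that $G=0$ on the concentric box of twice the size.

The first estimate says that neighbouring rooms are well connected.

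**Lemma 8** *If $f\in H^1_{\rm loc}(\Sigma)$ equals $1$ on $Q_0$ and $0$ on $Q_1$, then $\mathcal D(f)\gtrsim1$.*

**Proof**

Suppose first that $m=2$ and $|z-15/2|\le1/4$. As a function of $x_1\in[0,1]$, $G$ is at most $2K^2$ and vanishes outside an interval of length $6K/N$. So $\int_0^1g^\beta dx_1\lesssim1+K^{2\beta+1}/N\lesssim1$. By the Cauchy–Schwarz inequality, $\int_0^1|\partial_{x_1}f|^2g^{-\beta}dx_1\gtrsim1$ for almost every such $z$. Integrating in $z$ gives the result.

For $m\ge3$, let $P$ be the set of points $(x,z)$ such that
$$|x_i|\le\tfrac18\ \ (i\ne2),\qquad0\le x_2\le\tfrac1{16},\qquad x_2/\delta\in[0,\tfrac12]+2\mathbb Z,\qquad5\le z\le6 .$$
Its volume is $\gtrsim1$. To each $(x,z)\in P$ we associate a path from $Q_0$ to $Q_1$ with three legs:

1. the vertical segment from $(x,15/2)$ to $(x,z)$;
2. the horizontal segment from $(x,z)$ to $(x+\delta e_2,z)$;
3. the curve $\zeta\mapsto(x+\delta e_2+(1-\alpha(\zeta))e_1,\ \zeta)$, for $z\le\zeta\le15/2$.

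On the first leg $S=0$ and $\xi=x_1$. On the third, $S=1$ and $\xi=x_1+1$. So $G=0$ on both of these legs, and their lengths are bounded. On the second leg, $G\le2K^2$. For almost every path, $f$ is absolutely continuous along it and
$$1\lesssim\int_{\text{legs 1, 3}}|\nabla f|^2g^{-\beta}+\delta K^{2\beta}\int_{\text{leg 2}}|\nabla f|^2g^{-\beta}.$$
Integrate this over $P$. For fixed $z$, legs 1 and 3 are parametrized by $(x,\zeta)$ through injective volume-preserving maps, so they contribute $\lesssim\mathcal D(f)$. Leg 2 has length $\delta$, so it contributes $\lesssim\delta^2K^{2\beta}\mathcal D(f)$. Finally $\delta^2K^{2\beta}\asymp K^{2\beta+2}/N^2\lesssim1$, by (11). ∎

The second estimate says that the rooms are poorly connected to $\partial\Sigma$. Let
$$\operatorname{cap}:=\inf\{\mathcal D(f):f\in H_0^1(\Sigma),\ f=1\text{ on }Q_1\}.$$

**Lemma 9** *We have $\operatorname{cap}\lesssim N^{1-D/2}$.*

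**Proof**

We first show that
$$\int_{\mathbb T^{m-1}}g(x,z)^{-\beta}dx\lesssim N^{2-D}\qquad\text{for }z\in[2,3]\cup[10,11]. \tag{12}$$
For $z\in[10,11]$, the integrand is $\lesssim N^{-2\beta}=N^{2-m-a}\le N^{2-D}$. For $z\in[2,3]$, (8) gives
$$g\gtrsim(1+\min(N\|x_1\|,K))^2+N^2\sum_{i\ge2}\|x_i\|^2 .$$
Integrate first over $x_2,\dots,x_{m-1}$, using $2\beta=m-2+a>m-2$. The integral in (12) is then
$$\lesssim N^{2-m}\int_0^{1/2}(1+\min(Nx_1,K))^{-a}dx_1\le N^{2-m}\Big(K^{-a}+\frac1N\int_0^K\frac{dt}{(1+t)^a}\Big).$$
The last term in the parentheses is $\lesssim1/N$ if $a>1$. If $a\le1$, it is $\lesssim K^{1-a}(\ln K)/N\lesssim K^{-a}$, since $\kappa<1$. Now (12) follows from (11).

Let $\varphi(z)$ equal $1$ on $[3,10]$ and decrease linearly to $0$ at $2$ and at $11$. Let $\eta(x_1)$ equal $1$ on $[0,2]$ and decrease linearly to $0$ over a length $R\ge1$ on each side. By (12) and $g\ge1$, we have $\mathcal D(\varphi\eta)\lesssim RN^{2-D}+1/R$. Choose $R=N^{D/2-1}$. ∎

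We turn these bounds into a probability through a ratio of capacities, as is customary in metastability [4].

**Proposition 10** *Let $N$ be large and $n\ge1$. From any point with $z=10$, the probability that $Y$ visits some room $Q_j$ and then $Q_{j+n}$ before leaving $\Sigma$ is at least $c\exp(-CnN^{1-D/2})$.*

**Proof**

*Reaching a room.* For $9<z<11$, the drift of $Y$ is vertical and bounded. So with probability $\gtrsim1$, the height stays within $1/2$ of $10$ up to time $1$, and at that time $\|x_i\|\le1/16$ for all $i$.

In the columns $\{\|x_i\|<1/4\text{ for all }i,\ 7<z<11\}$ we have $A=0$. There $g$ is an increasing function of $z$ alone, so the drift points straight down. Consider the following event for the increments of the Brownian part of $Y$ during $[1,2]$: the horizontal ones stay smaller than $1/16$ in absolute value, while the vertical one stays below $1/2$ and reaches $-3$. It has a fixed positive probability, and it forces $Y$ into a room before it leaves $\Sigma$.

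*Moving to the next room.* Let $h(y)$ be the probability, starting from $y$, of leaving $\Sigma$ before hitting $Q_1$. By classical potential theory [7], $1-h$ is the minimizer defining $\operatorname{cap}$. Thus $\mathcal D(h)=\operatorname{cap}$, and $h$ is $\mathcal D$-orthogonal to the functions of $H_0^1(\Sigma)$ vanishing on $Q_1$.

Let $q:=\min_{Q_0}h\in(0,1]$. The function $\min(h,q)-qh$ belongs to $H_0^1(\Sigma)$ and vanishes on $Q_1$, so
$$\mathcal D(\min(h,q))=\mathcal D(h,\min(h,q))=q\operatorname{cap}.$$
By Lemma 8 applied to $\min(h,q)/q$, the left side is $\gtrsim q^2$. Hence $q\lesssim N^{1-D/2}$, by Lemma 9. The drift is bounded on the double of $Q_0$, so Harnack's inequality gives $\max_{Q_0}h\le CN^{1-D/2}$.

By periodicity and the strong Markov property, the required probability is at least $c(1-CN^{1-D/2})^n$. ∎

### 3.3 Stacking the layers

Given $\theta\in(1/2,1)$, define $D>2$ and $p>2$ by
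$$\theta=\frac12+\frac1D=1-\frac1p,\qquad\text{so that}\qquad p-2=\frac4{D-2}.$$
The condition $\theta\ge\theta_+(\beta)$ reads $D\le m+\min(1,a\kappa_\beta)$.

To treat all such $\beta$ with one function, we let $\kappa$ vary with the layer. As $a\kappa_\beta$ is strictly increasing in $\beta$, at most one $\beta$ satisfies (1) and $D=m+a\kappa_\beta$. Let $\mathcal K$ consist of the rationals of $[0,1)$ and of the corresponding $\kappa_\beta$, if there is one. For every $\beta$ as in Theorem 2 (ii), some $\kappa\in\mathcal K$ then satisfies (11). Choose a sequence $(\kappa(k))_{k\ge3}$ in $\mathcal K$ that takes each value along an infinite arithmetic progression. For instance, let $\kappa(k)$ depend only on the largest power of $2$ dividing $k$.

Choose inductively scales $\ell_k$, $k\ge3$, and set
$$N_k:=\big(\ell_k\sqrt{\ln k}\big)^{-2/(D-2)},\qquad K_k:=4N_k^{\kappa(k)}.$$
We require $1/\ell_k\in\mathbb N$, $\ell_3\le1/44$, $\ell_{k+1}\le\ell_k^p/(11m)$, and $\ell_k$ small enough that $4\le K_k\le N_k/16$. Then $N_k\to\infty$ and
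$$\ell_k^{p-2}N_k^2=(\ln k)^{-2/(D-2)}\le1,\qquad N_k^{1-D/2}=\ell_k\sqrt{\ln k}. \tag{13}$$
Let $G_k$ be the function $G$ with parameters $N_k,K_k$. For $x\in\mathbb T^{m-1}$ and $|z|\le1/4$, define
$$U(x,z):=|z|^p+|z|\sum_{k\ge3}\ell_k^{p-1}G_k\Big(\frac x{\ell_k},\frac{|z|}{\ell_k}\Big). \tag{14}$$
Near $|z|=1/4$ this is an increasing function of $|z|$ alone. Extend it smoothly to the rest of $\mathbb T^m$ as a function of $|z|$ with positive derivative on $[1/4,1/2)$.

*Proof of (i).* The $k$-th term of the series in (14) is smooth. By (9) and (13), its $\mathcal C^1$ norm is $\lesssim\ell_k$. Its Hessian is supported in the layer $\{\ell_k\le|z|\le9\ell_k\}$ and is $O(\ell_k^{p-2}N_k^2)$, which tends to $0$. The layers being disjoint, the series converges in $\mathcal C^2$.

Near any point with $z\ne0$, all terms but at most one are multiples of $|z|$. So $U$ is smooth outside $\{z=0\}$, which is its zero set. For the same reason, the second bound in (9) gives, for $0<z\le1/4$,
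$$\partial_zU\ge\frac Uz-C|\nabla_xU|.$$
Since $z\le U^{1/p}$, we get $|\nabla U|\gtrsim U/z\ge U^\theta$. By symmetry in $z$, this proves (2) and the statement on critical points.

*Proof of (ii).* Fix $\beta$, and $\kappa\in\mathcal K$ satisfying (11). By Lemma 4, $U(X(t))\to0$ a.s. So for all large $k$, the hitting time $T_k$ of $\{|z|=10\ell_k\}$ is a.s. finite.

For $2\ell_k\le|z|\le11\ell_k$, we have $U(x,z)=\ell_k^p\,g(x/\ell_k,|z|/\ell_k)$, where $g$ is built from $G_k$ and
$$b=m\ell_k^{1-p}\sum_{j>k}\ell_j^{p-1}N_j^2\le m\ell_k^{1-p}\sum_{j>k}\ell_j\le1 .$$
Follow $X$ from time $T_k$ until it leaves this region. Lift its first coordinate to $\mathbb R$, replace $z$ by $|z|$, dilate by $1/\ell_k$, and reduce $x_2,\dots,x_{m-1}$ modulo $1$. The resulting process is a time change of $Y$, started at height $10$.

Let $E_k$ be the event that the first coordinate of $X$ takes every value in $\mathbb T$ during this time interval. Apply Proposition 10 with $n=2/\ell_k$. By (13), for all large $k$ with $\kappa(k)=\kappa$, and any fixed starting point $y\notin\mathcal U$,
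$$\mathbb P_y[E_k\mid\mathcal F_{T_k}]\ge c\exp(-C\sqrt{\ln k}),$$
where $(\mathcal F_t)$ is the filtration of $X$. The right side is not summable along any arithmetic progression. Moreover $E_k\in\mathcal F_{T_{k+1}}$, since $10\ell_{k+1}<2\ell_k$. By Lévy's conditional Borel–Cantelli lemma, a.s. infinitely many $E_k$ occur. Since $T_k\to\infty$, the process $X$ has no limit. ∎

## 4 Further extensions

Non-convergence under (2) persists at any finite order of differentiability.

**Proposition 11** *Let $m\ge3$ and let $n\ge2$ be an integer. There is a function $U\in\mathcal C^n(\mathbb T^m)$ satisfying Theorem 2 (i) for some $\theta<1$, such that for every $\beta>m/2-1$ and every starting point outside $\mathcal U$, a.s. $X$ has no limit.*

**Proof**

In Section 3.3, take $D=m$ and $\kappa(k)=0$, so that (11) holds for all $\beta>m/2-1$. Keep the formula for $N_k$, but let $p$ be a large even integer. The derivatives of $G_k$ of order at most $n$ are bounded by a constant times a power of $N_k$, hence of $1/\ell_k$. This power depends only on $m$ and $n$. For large $p$, the series (14) therefore converges in $\mathcal C^n$, and we still have $\ell_k^{p-2}N_k^2\le1$. The rest of the proof is unchanged, with $\theta=1-1/p$. ∎

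Some cases remain open. For fixed $\beta$, there is a gap between $\theta_-(\beta)$ and $\theta_+(\beta)$ when $m\ge3$ and $\beta<m-1$, and also when $m=2$. The thresholds of Corollary 3 are shown to be sharp only in the class $\mathcal C^2$, and we give no $\mathcal C^\infty$ counterexample. Finally, we have not treated the variant of [11] in which $\beta$ depends on the current value of $U$.
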